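\documentclass[runningheads]{llncs}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{Complexity of Best-Response Dynamics in Public Goods Games on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Best-Response Dynamics in Public Goods Games}
\institute{}
\maketitle

\begin{abstract}
In a binary public goods game on an undirected graph, identical agents who are never indifferent are described by a pattern $T:\N\to\{0,1\}$, which gives the best response to each number of producing neighbors. We ask whether best responses lead the agents from a given profile to a pure Nash equilibrium. For simultaneous and for round-robin updates we determine the complexity of this question for every pattern. If $T$ is monotone or alternating, it can be answered in polynomial time. Every other pattern is computationally universal. The question is then PSPACE-complete on bipartite graphs of bounded degree, even if only a bounded number of agents start by deviating from a known equilibrium, and $n$ agents may need $2^{\Omega(n)}$ rounds to return to it. For updates in random order the boundary is different: convergence is guaranteed exactly when $T$ is monotone, is alternating, or begins with $0$ and has no two adjacent $1$'s. For one class of the remaining patterns we prove PSPACE-completeness in random order as well.
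\end{abstract}

\section{Introduction}

Consider a community in which each member may pay for something that also helps the people around her, such as a vaccination or a security measure. Nobody computes an equilibrium for such a community. Its members watch their neighbors and revise their choices. An equilibrium is a useful prediction to the extent that these revisions lead to it, and lead back to it after a few members stray.

We work in the model of Gilboa and Nisan \cite{GN}. The agents are the nodes of an undirected graph, and each either produces the good (plays $1$) or does not (plays $0$). They all have the same utility, which depends on their own action and on how many neighbors produce, and they are never indifferent. Their behavior is thus given by a \emph{pattern} $T:\N\to\{0,1\}$, where $T[k]$ is the best response to $k$ producing neighbors. The edges carry no weights, signs or directions. We study the following problem.

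\vspace{0.1in}
\noindent
{\bf Convergence in a public goods game:} Fix a pattern $T$. Given a graph and an initial profile, decide whether best-response dynamics reaches a pure Nash equilibrium. The agents may update simultaneously, in a given round-robin order, or in random order.
\vspace{0.1in}

Most work on patterns concerns the \emph{existence} of an equilibrium. Papadimitriou and Peng \cite{PP} classified that problem on directed graphs. On undirected graphs, \cite{GN} gave the first patterns for which the existence of a non-trivial equilibrium is NP-complete, and asked for a classification of all patterns. Gilboa \cite{Gilboa} proved NP-completeness (under Turing reductions) for every non-monotone pattern with finitely many $1$'s. Dynamics appear already in the continuous model of Bramoull\'e and Kranton \cite{BK}, who call an equilibrium stable if simultaneous best responses restore it after a small perturbation. In the binary model, Klimm and Stahlberg \cite{KS} showed that sequential best responses converge in $O(n^2)$ steps for decreasing patterns. For graphical games with arbitrary payoffs, questions about the limit behavior of best responses are PSPACE-complete \cite{FP}.

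The closest results come from automata networks, where a pattern is called a totalistic rule. Monotone rules end in cycles of length at most two \cite{GO}. Barrett et al.\ \cite{Barrett} exhibited a particular symmetric rule, which also reads the node's own state, with PSPACE-complete reachability problems on undirected graphs. R\'ios-Wilson and Theyssier \cite{RT} proved universality for the rule of the Game of Life. Goles et al.\ \cite{GAMR} showed that two families of totalistic rules can evaluate arbitrary Boolean functions. The preprint \cite{Cubic} classifies the sixteen totalistic rules on cubic graphs under a different notion of universality, the exact embedding of finite dynamical systems.

Our main result covers all patterns, including those with infinitely many $1$'s. The \emph{alternating} patterns are $[0,1,0,1,\dots]$ and $[1,0,1,0,\dots]$.

\vspace{0.1in}
\noindent
{\bf Theorem:} Consider simultaneous or round-robin updates. If $T$ is monotone or alternating, convergence is decidable in polynomial time. For every other $T$ it is PSPACE-complete on bipartite graphs of bounded degree, even if the initial profile differs from a given equilibrium in a bounded number of agents, and convergence may take $2^{\Omega(n)}$ rounds. The constants depend only on $T$.
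\vspace{0.1in}

The easy side follows from known arguments, a potential function and linear algebra. The content of the theorem is that these two arguments exhaust the tractable patterns. We prove that any other pattern can simulate every bounded-degree network of finite automata, with constant overhead in size and in time per step. The difficulty is that an agent who passes information to a neighbor is also affected by that neighbor's reaction. This feedback has to be cancelled using only more agents with the same, arbitrary, pattern.

For random order we determine exactly which patterns guarantee convergence. The answer contains a further infinite family. It includes the pattern $[0,1,0,0,\dots]$, for which \cite{GN} proved their main hardness result.

\vspace{0.1in}
\noindent
{\bf Theorem:} Random-order updates converge with probability $1$ on every graph and from every profile iff $T$ is monotone, or is alternating, or has $T[0]=0$ and no two adjacent $1$'s. If $T$ is non-monotone and contains two adjacent $1$'s followed by six $0$'s, deciding convergence in random order is PSPACE-complete on graphs of bounded degree.
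\vspace{0.1in}

Our results say nothing new about the complexity of the existence problem. They also leave two questions about dynamics.

\vspace{0.1in}
\noindent
{\bf Open Problem 1:} How hard is convergence in random order for the remaining patterns, for instance $[1,0,1,0,0,0,\dots]$ and $[1,0,1,1,1,\dots]$?

\vspace{0.1in}
\noindent
{\bf Open Problem 2:} Classify the utilities that allow ties, when an indifferent agent keeps her action.

\begin{table}[h!]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Pattern} & \textbf{Simultaneous,} & \textbf{Random order}\\
 & \textbf{round-robin} & \\
 & (Theorems \ref{thm_hard}, \ref{thm_easy}) & (Theorems \ref{thm_acyclic}, \ref{thm_rand})\\
\hline
Monotone or alternating & PTIME & always converges\\
\hline
Otherwise: & & \\
\quad $T[0]=0$, no adjacent $1$'s & PSPACE-complete & always converges\\
\quad contains $1,1,0,0,0,0,0,0$ & PSPACE-complete & PSPACE-complete\\
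\quad all others & PSPACE-complete & may fail; complexity open\\
\hline
\end{tabular}
\caption{\label{table_results}The convergence problem. Completeness is on graphs of bounded degree.}
\end{center}
\end{table}

Section \ref{sec_model} sets up the model. Section \ref{sec_hard} reduces hardness to the construction of five gadgets, and Section \ref{sec_kits} constructs them, one class of patterns at a time. Section \ref{sec_easy} treats the easy patterns. Section \ref{sec_random} treats random order, with proofs in the appendix. Table \ref{table_results} collects the results.

\section{Model and Notation}
\label{sec_model}

Graphs are finite, simple and undirected, $n$ is the number of nodes, and $0\in\N$. A \emph{profile} $s$ gives each node $v$ an action $s_v\in\{0,1\}$. The \emph{count} of $v$ is the number of its neighbors that play $1$. A node with count $k$ is \emph{content} if it plays $T[k]$, and to \emph{update} it is to set its action to $T[k]$. A \emph{pure Nash equilibrium} (PNE) is a profile in which all nodes are content. We allow the all-zero profile as a PNE.

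\begin{definition}
An index $k$ is a \emph{change} of $T$ if $T[k]\ne T[k+1]$. A change is an \emph{ascent} if $T[k]=0$ and a \emph{descent} if $T[k]=1$. The pattern is \emph{monotone} if it has no ascents or no descents, \emph{alternating} if every index is a change, and \emph{irregular} if it is neither monotone nor alternating. It is \emph{flat} if $T[0]=0$.
\end{definition}

\begin{definition}
Fix $T$. Each of the following problems receives a graph and a profile $s^0$.
\begin{enumerate}
\item $\mathrm{SIM}(T)$: in each round all nodes update at once. Is a PNE reached?
\item $\mathrm{RR}(T)$: the input also includes an order of the nodes, and in each round they update one after another in this order. Is a PNE reached?
\item $\mathrm{RAND}(T)$: in each step an independent, uniformly random node updates. Is a PNE reached with probability $1$?
\end{enumerate}
\end{definition}

The answer to $\mathrm{RAND}(T)$ is positive iff a PNE can be reached by single updates from every profile that can be so reached from $s^0$. On graphs of bounded degree only finitely many entries of $T$ matter, so all three problems are in PSPACE (the third by Savitch's theorem). The same holds on all graphs if $T[k]$ is computable in space polynomial in $k$.

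We write $s^0,s^1,\dots$ for the simultaneous run. A standard device connects it to round-robin updates. The \emph{double cover} of $G=(V,E)$ is the bipartite graph on $V\times\{0,1\}$ in which $(u,0)$ is adjacent to $(v,1)$ iff $uv\in E$. We write its profiles as pairs of profiles of $G$, and order side $0$ before side $1$.

\begin{lemma}
\label{lem_cover}
Start the double cover at $(s^0,s^0)$. After $k\ge1$ simultaneous rounds its profile is $(s^k,s^k)$, and after $k$ round-robin rounds it is $(s^{2k-1},s^{2k})$.
\end{lemma}
\begin{proof}
Each side is an independent set. Updating a side, at once or node by node, replaces its profile by the simultaneous update in $G$ of the other side's profile.
\end{proof}

In our constructions a node may have an \emph{offset}, a non-negative integer that is added to its count. Offsets can be removed whenever $T$ has two $1$'s.

\begin{lemma}
\label{lem_offsets}
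Let $T[k]=T[k+D]=1$ with $D\ge1$, and let $G$ be a graph with offsets. Build $G'$, without offsets, from $D$ disjoint copies of $G$. For each node $v$ and each unit of its offset, add a clique on $k+1$ nodes and join one of its nodes to all $D$ copies of $v$. For a profile $s$ of $G$, let $s'$ give $s_v$ to every copy of $v$ and $1$ to every clique node. Then all clique nodes are content in $s'$, and each copy of $v$ has the count that $v$ has in $s$.
\end{lemma}
\begin{proof}
A clique node has count $k$ or $k+D$. A copy of $v$ has one producing clique neighbor for each unit of the offset.
\end{proof}

Thus $s\mapsto s'$ maps simultaneous runs to simultaneous runs. If $D=1$, it also preserves the dynamics under single updates.

\section{Hardness of Irregular Patterns}
\label{sec_hard}

In this section and the next, updates are simultaneous unless stated otherwise. We first say what is being simulated.

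\begin{definition}
A \emph{$q$-machine} consists of cells, each of which is blank or holds a symbol from $\{1,\dots,q\}$. Each cell reads between $1$ and $q$ cells, and is read by at most $q$ cells. In a step, all cells get new contents, each according to its own table applied to the cells that it reads. A table may output a blank, and must do so if a blank is read. The machine includes an initial symbol for each cell.
\end{definition}

\begin{definition}
\label{def_universal}
A pattern is \emph{universal} if there is a constant $c$, and for every $q$ there are constants $C$ and $\tau\ge3$, with the following property. From a $q$-machine with $N$ cells one can compute in polynomial time a graph (without offsets) with at most $CN$ nodes and maximum degree at most $c$, a PNE $\rho$, a profile $s^0$ that differs from $\rho$ in at most $c$ nodes, a time $t_0$, and nodes $m(i,a)$, such that:
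\begin{enumerate}
\item $s^t$ differs from $\rho$ at $m(i,a)$ iff $t=t_0+k\tau$ for some $k\ge0$ such that cell $i$ holds the symbol $a$ after $k$ steps.
\item If all cells eventually become blank, the run reaches $\rho$.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm_universal}
Every irregular pattern is universal.
\end{theorem}

\begin{theorem}
\label{thm_hard}
For every irregular $T$ there is a constant $c$ such that $\mathrm{SIM}(T)$ and $\mathrm{RR}(T)$ are PSPACE-complete on bipartite graphs of maximum degree at most $c$. They remain hard when restricted to instances in which:
\begin{enumerate}
\item the initial profile differs from a given PNE in at most $c$ nodes, and
\item the run reaches either this PNE or no PNE at all.
\end{enumerate}
For each of the two update rules and all large $n$, there is such an instance with $n$ nodes that converges, but only after $2^{\Omega(n)}$ rounds.
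\end{theorem}

To see what has to be done, take the Single-Neighbor pattern $[0,1,0,0,\dots]$ on a long path, and let only the first node play $1$. In the next round only the second node plays $1$. Then the third node plays $1$, but so does the first, so the signal has an echo. Now attach a leaf to every node of the path. After a node fires, both its successor and its leaf fire. Its count becomes $2$, it stays silent, and a single pulse travels forward. We need such one-way behavior for every irregular pattern, along with logic gates that can be used repeatedly.

Fix a bit $\varepsilon$. A \emph{gadget} is a graph with offsets, with a \emph{rest profile} and with designated \emph{input} and \emph{output} nodes. Each input node has one external neighbor, its \emph{sender}, and each output node has one external neighbor, its \emph{receiver}. Senders and output nodes rest at $0$. Receivers and input nodes rest at $\varepsilon$. A node is \emph{excited} when its action differs from its rest action.

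\begin{definition}
\label{def_gadget}
Let $f$ map a set of binary vectors containing $0$ to binary vectors, with $f(0)=0$, and let $\tau\ge1$. The \emph{response} of a gadget to $x$ is its run from rest when the $j$-th sender is excited at time $0$ if $x_j=1$, the $j$-th receiver is excited at time $\tau+1$ if $f(x)_j=1$, and external nodes are otherwise at rest. The gadget \emph{computes $f$ with delay $\tau$} if, in the response to every $x$ in the domain of $f$:
\begin{enumerate}
\item The $j$-th input node is excited at time $1$ if $x_j=1$, and is otherwise at rest.
\item The $j$-th output node is excited at time $\tau$ if $f(x)_j=1$, and is otherwise at rest.
\item The gadget is at rest from some time on, and at all times if $x=0$.
\end{enumerate}
\end{definition}

\begin{definition}
A \emph{kit} for $T$ consists of five gadgets with the same $\varepsilon$: a \emph{Wire} computing $x\mapsto x$, a \emph{Splitter} computing $x\mapsto(x,x)$, a \emph{Sink} with one input and no output, an \emph{AND}, and a \emph{Merger} computing $(x,y)\mapsto x\vee y$ on the domain $\{00,01,10\}$. The delay of the Wire must divide the other delays (that of the Sink is arbitrary).
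\end{definition}

We \emph{link} an output node to an input node by an edge, so that they become each other's sender and receiver. Suppose gadgets are linked without cycles, and all inputs of each gadget are reached after the same total delay. By conditions 1 and 2, their responses, shifted in time, agree on every link. Together these responses therefore form the run of the combined graph. Since Wires can equalize delays, every acyclic circuit of the five operations is computed by a gadget, on those inputs for which no Merger receives two $1$'s. An input node left without a sender acts as the constant $0$.

The next lemma allows cycles as well. Its proof uses the gluing principle formalized in \cite{RT}.

\begin{lemma}
\label{lem_kit}
Suppose $T$ has a kit, and either the kit uses no offsets or $T$ has at least two $1$'s. Then $T$ is universal.
\end{lemma}
\begin{proof}
We encode the content of a cell by $q$ bits. The symbol $a$ is the $a$-th unit vector, and a blank is the zero vector. For each cell $i$ we build an acyclic circuit whose inputs are the encodings of the cells that $i$ reads, and one \emph{start} bit. For each row of the table with a non-blank result, take the AND of the corresponding input bits, copied by Splitters. For each symbol $a$, merge the rows with result $a$, together with the start bit if $a$ is the initial symbol of $i$. Split the result into one output for each reader of $i$, and a further output $m(i,a)$. Unused signals, and the outputs $m(i,a)$, go to Sinks. No Merger receives two $1$'s if the inputs are valid encodings and the start bit is $0$, or if only the start bit is $1$. For fixed $q$ there are finitely many such circuits.

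Link these gadgets as the machine prescribes. Feed the start bits from a complete binary tree of $O(N)$ Splitters, whose root has no sender and whose surplus outputs go to Sinks. By appending Wires, give the cell gadgets and the Splitters of the tree a common delay $\tau$.

For each node $v$ there is an interval $I_v$ of times outside which $v$ and all its neighbors are at rest, in every response of the gadget containing $v$. The number of times in $I_v$ is at most a constant $h$ that does not depend on the appended Wires, because $v$ lies in one of the five basic gadgets. Choose $\tau>\max(h,2)$.

Define the inputs of the gadgets in \emph{stages} $k=0,1,\dots$ as follows. In stage $0$ the root has input $1$ and all other inputs are $0$. The outputs of stage $k$ are the inputs of stage $k+1$. In some stage all start bits are $1$, and from that stage on the outputs of the cell gadgets encode the successive contents of the machine. In particular, all inputs are in the domains of the gadgets.

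Declare a node excited at time $t$ iff, for some $k$, it is excited at time $t-k\tau$ in the response of its gadget to the input of stage $k$. We claim that these profiles, for $t\ge1$, form a run. By conditions 1 and 2, the senders and receivers of each gadget are excited exactly as its shifted responses assume. For a node $v$, two consecutive times $t,t+1$ meet at most one of the intervals $I_v+k\tau$. So at these two times $v$ and its neighbors act as in a single response, or are at rest. In either case the action of $v$ at time $t+1$ is the correct update.

The rest profile $\rho$ is a PNE by condition 3. At time $1$ only the input node of the root is excited, and we take this profile as $s^0$. The nodes $m(i,a)$ behave as required. If all cells become blank, all inputs are $0$ from some stage on, and the run reaches $\rho$. The graph has $O(N)$ nodes, and its degrees and offsets are bounded in terms of the kit alone. Finally, Lemma \ref{lem_offsets} removes any offsets, changing only the constants.
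\end{proof}

Section \ref{sec_kits} uses Lemma \ref{lem_kit} to prove Theorem \ref{thm_universal}. Given that theorem, hardness follows.

\begin{proof}\textit{(Theorem \ref{thm_hard})}
Take a language in PSPACE and a one-tape polynomial-space Turing machine for it that loops forever instead of rejecting. On a given input, it is simulated by a $q$-machine with fixed $q$ and one cell per tape position. A cell stores a tape symbol and, if the head is there, the state. It reads itself and the adjacent cells. A cell holding the accepting state becomes blank, and otherwise a cell becomes blank only by reading a blank.

Apply Definition \ref{def_universal}. If the input is accepted, the blank spreads to all cells and the run reaches $\rho$. Otherwise no cell is ever blank, so some $m(i,a)$ differs from $\rho$ infinitely often. As $\tau\ge3$, we then have $s^{t+2}\ne s^t$ for infinitely many $t$.

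Now pass to the double cover, started at $(s^0,s^0)$. By Lemma \ref{lem_cover}, under either update rule its run reaches the PNE $(\rho,\rho)$ if the input is accepted, and never becomes constant otherwise. This proves hardness under the stated restrictions.

For the last claim, use a Turing machine that runs a binary counter on $N$ cells and accepts on overflow. The graph has $O(N)$ nodes, and the run takes $2^{\Omega(N)}$ rounds to reach its PNE. Isolated nodes playing $T[0]$ adjust the size to $n$.
\end{proof}

\section{Gadgets for All Irregular Patterns}
\label{sec_kits}

An irregular pattern has exactly one $1$, or exactly one $0$, or at least two of each. We treat these classes in turn, and Lemmas \ref{lem_single1}, \ref{lem_single0} and \ref{lem_generic} together prove Theorem \ref{thm_universal}. For the first two classes we use the replication of nodes from \cite[Theorem 4]{GN}.

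\begin{lemma}
\label{lem_twins}
Let $k\ge1$ and $T'[j]=T[kj]$ for all $j$. If $T'$ is universal, so is $T$.
\end{lemma}
\begin{proof}
Replace each node by $k$ non-adjacent copies with the same action, and each edge by a complete bipartite graph. All counts are multiplied by $k$, so runs of $T'$ become runs of $T$.
\end{proof}

For these two classes we build an \emph{Inhibitor}, computing $x\wedge\neg y$, in place of the AND. This suffices because $x\wedge y=x\wedge\neg(x\wedge\neg y)$.

\subsection{Patterns with a Single $1$}

\begin{lemma}
\label{lem_single1}
Every irregular pattern with exactly one $1$ is universal.
\end{lemma}
\begin{proof}
The $1$ is at a positive index, so by Lemmas \ref{lem_kit} and \ref{lem_twins} it is enough to give a kit without offsets for $[0,1,0,0,\dots]$. Let $\varepsilon=0$, and let all nodes rest at $0$.

The Sink is a single node. The Wire is a node, serving as both input and output, with one leaf, and has delay $1$. The Splitter is an input node that is the sender of two Wires. In both of these gadgets a node with a receiver or with two Wires attached has count $2$ one round after it fires, so it does not fire again.

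Next, take $p\in\{2,3\}$ input nodes, each with two leaves, and join all of them to two nodes $g,g'$. The output node is $g$, and it has one leaf. At time $2$, both $g$ and $g'$ fire if exactly one input is $1$, and otherwise neither does. The leaves of the input nodes that fired also fire at time $2$. So each input node has count $0$, $2$ or $4$, and stays silent. If $g$ fires, its count at time $3$ is $2$. The gadget is at rest from time $4$ on, and it computes ``exactly one input is $1$''. For $p=2$ it is a Merger. For $p=3$, fed with $(x,y,y)$, it is an Inhibitor.
\end{proof}

\subsection{Patterns with a Single $0$}

Here the basic pattern is $[1,0,1,1,1,\dots]$, in which a node updates to $0$ iff its count is exactly $1$. A silent node thus tolerates no change in its count, which makes even splitting a signal delicate. We take $\varepsilon=0$ and first describe an auxiliary structure.

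\medskip
\noindent\textit{Arm.} An Arm is a path $c,b,a,d,e,z$, with a leaf $b'$ attached to $b$ and a leaf $c'$ attached to $c$. The node $a$ is joined to an outside node $h$, the \emph{hub}, and $z$ is an output node. The nodes $b',c',e$ and the hub rest at $1$, and the others rest at $0$. At rest, each node of the Arm is content.

\begin{lemma}
\label{lem_arm}
Let $T=[1,0,1,1,\dots]$. Suppose an Arm starts at rest, its hub plays $0$ only at time $2$, and the receiver of $z$ plays $1$ only at time $7$. Then $a$ plays $1$ exactly at times $3,5,7$, the node $z$ plays $1$ exactly at time $6$, and the Arm is at rest from time $8$ on.
\end{lemma}
\begin{proof}
The Arm is a tree with sides $\{a,c,b',e\}$ and $\{b,c',d,z\}$. The first side is at rest at even times, and the second at odd times. Everything is at rest before time $3$, and the remaining actions are:
\[
\begin{array}{c|cccc}
t& a& c& b'& e\\ \hline
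3& 1&0&1&1\\
5& 1&1&0&0\\
7& 1&0&0&0\\
9& 0&0&1&1
\end{array}
\qquad\qquad
\begin{array}{c|cccc}
t& b& c'& d& z\\ \hline
4& 1&1&1&0\\
6& 1&0&0&1\\
8& 0&1&0&0\\
10& 0&1&0&0
\end{array}
\]
Each row is the update of the row for the preceding time, given the actions of the hub and the receiver. The rows for times $8$, $9$ and $10$ are the rest actions.
\end{proof}

\begin{lemma}
\label{lem_single0}
Every irregular pattern with exactly one $0$ is universal.
\end{lemma}
\begin{proof}
The $0$ is at a positive index, so by Lemmas \ref{lem_kit} and \ref{lem_twins} it is enough to give a kit for $[1,0,1,1,\dots]$. Offsets are allowed.

\medskip
\noindent\textit{Sink and Wire.} The Sink is a node with offset $1$. The Wire is a node $w$, serving as both input and output, with a leaf that rests at $1$. At time $t+1$ the leaf plays $1-s^t_w$ and the receiver plays $s^t_w$, so together they always contribute $1$ to the count of $w$. Since $T[1]=0$ and $T[2]=1$, both the Sink and the Wire copy their sender one round later.

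\medskip
\noindent\textit{Merger.} Join two input nodes to the node $w$ of a Wire, which is the output, and to one more common neighbor, which rests at $1$. If the input nodes play $x,y$ with $x+y\le1$, then one round later $w$ plays $x+y$ and the other common neighbor plays $1-x-y$. So each input node has count $1$ plus the action of its sender. This argument applies to any sequence of pulses, provided that the two senders never fire together and the receiver copies $w$.

\medskip
\noindent\textit{Splitter.} Take a hub $h$ with two Arms. Join the input node $u$ to $h$ and to a Sink. When $u$ fires at time $1$, at time $2$ the hub plays $0$ and the Sink plays $1$. The count of $u$ thus remains $1$, and $u$ does not fire again. The two Arms behave identically, so from time $2$ on the hub has count $0$ or $2$. Hence it plays $0$ only at time $2$, and by Lemma \ref{lem_arm} this is a Splitter with delay $6$.

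\medskip
\noindent\textit{Inhibitor.} Take a hub $h$ with two Arms. One Arm provides the output and the other is linked to a Sink. Join $h$ to three nodes $u_1,u_2,u_3$ that rest at $0$, and join each $u_j$ to the output node $w_j$ of its own Merger. Feed the Mergers from the inputs $x,y$ through Splitters and Wires. Choose the delays so that, with a suitable origin of time, the Mergers are due to produce
\[
(w_1,w_2,w_3)=(x,y,y)\text{ at time }0,\qquad (w_1,w_2,w_3)=(x,x,x)\text{ at time }4,
\]
and $0$ at all other times. While $h$ plays $1$, each $u_j$ copies $w_j$, as a receiver should. If $(x,y)\ne(1,0)$, the count of $h$ is always $0$, $2$ or $3$. So $h$ keeps playing $1$ and the Arms stay at rest.

Let $(x,y)=(1,0)$. Then only $u_1$ fires at time $1$, and $h$ plays $0$ at time $2$. At that time each $u_j$ has count $0$, so it fires at time $3$, which a receiver should not do. This is the reason for the second pulse. At time $3$ the node $w_j$ has count $3$ instead of $2$, and it fires at time $4$ either way. So the Mergers are undisturbed. The hub has count $5$ at time $3$ and plays $1$ at time $4$. From then on each $u_j$ again copies $w_j$, and the hub has count $5$ at time $5$, count $2$ at time $7$, and count $0$ otherwise. Thus the hub plays $0$ only at time $2$. By Lemma \ref{lem_arm} the output fires once, and the gadget returns to rest.
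\end{proof}

\subsection{Patterns with Two $0$'s and Two $1$'s}

Here we know almost nothing about the entries of $T$. The following observation supplies a node that passes a signal forward while ignoring the nodes after it.

\begin{lemma}
\label{lem_buffer}
If $T$ has at least two $0$'s and at least two $1$'s, there are integers $\mu\ge0$ and $d,w\ge1$ such that
\[T[\mu]=T[\mu+w]\ne T[\mu+d]=T[\mu+d+w].\]
\end{lemma}
\begin{proof}
We need a number $w\ge1$ that is the distance between two $1$'s and also between two $0$'s. The left ends of these two pairs then give $\mu$ and $\mu+d$. Suppose there is no such $w$. Let $u$ be a distance between two $1$'s, and $v$ a distance between two $0$'s. Then $T[k]=0$ implies $T[k+u]=1$, and $T[k]=1$ implies $T[k+v]=0$. Applying these rules in the appropriate order gives $T[k+u+v]=T[k]$ for every $k$. So $w=u+v$ is a distance of both kinds, a contradiction.
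\end{proof}

\begin{lemma}
\label{lem_generic}
Every irregular pattern with at least two $0$'s and at least two $1$'s is universal.
\end{lemma}
\begin{proof}
We give a kit with offsets. The only non-monotone patterns that are constant from index $2$ on are $[0,1,0,0,\dots]$ and $[1,0,1,1,\dots]$. So $T$ has a change $\kappa\ge2$. Put $\varepsilon=T[\kappa]$.

We direct each gadget from its inputs to its outputs, and speak of parents and children. The sender is the parent of an input node, and the receiver is the child of an output node. Each node will be given an intended rule, expressing its action in terms of its parents' actions one round earlier. The rest profile is what these rules give when the senders play $0$. The counts computed below show, by induction on time, that the rules are obeyed.

\medskip
\noindent\textit{Relays.} A child $u$ \emph{follows} $v$ if it always copies it ($s_u^{t+1}=s_v^t$) or always negates it ($s_u^{t+1}=1-s_v^t$). A \emph{balancer} for $u$ is a leaf attached to $v$. Its offset is a descent of $T$ if $u$ copies, and an ascent if $u$ negates. The balancer always plays the opposite of $u$, so together they contribute exactly $1$ to the count of $v$.

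For a change $k$, a \emph{$k$-relay} is a node with one parent, $j\le k$ children that follow it, a balancer for each of these children, and offset $k-j$. Its count is $k$ plus the action of its parent. So it copies its parent if $k$ is an ascent, and negates it if $k$ is a descent. By the choice of $\varepsilon$, a receiver follows its output node just as a $\kappa$-relay would.

\medskip
\noindent\textit{Sink, Wire and Splitter.} The input node is a $\kappa$-relay with $0$, $1$ or $2$ children, respectively. These children are $\kappa$-relays, and they are the output nodes. Two successive $\kappa$-relays compute the identity, so the delay is $2$. It remains to build an AND and a Merger with even delays.

\medskip
\noindent\textit{Gate at $\gamma$.} Let $\gamma\ge1$, and take $\mu,d,w$ as in Lemma \ref{lem_buffer}. The gate has two identically built sides. On each side the input node is a $\kappa$-relay. From it, a path of relays leads to a complete binary tree of $\kappa$-relays with at least $d$ nodes in its last level. Exactly $d$ of these nodes get a common child, the \emph{buffer}, which has offset $\mu$. Both buffers are joined to each of $w$ further nodes $g_1,\dots,g_w$. A path of relays, ending in the output node, hangs from $g_1$. The node $g_1$ has a balancer for the first of these relays and offset $\gamma-1$. The other $g_j$ have offset $\gamma$.

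If the buffers play $b_1,b_2$, then every $g_j$ has count $\gamma+b_1+b_2$. So all $g_j$ always play the same action $g$. The $d$ parents of a buffer also play a common action $\lambda$, and the buffer has count $\mu+d\lambda+wg$. By Lemma \ref{lem_buffer} its next action is $T[\mu+d\lambda]$, whatever $g$ is. So the buffer follows each of its parents, as these relays require. On inputs $x,y$ the output is therefore
\[F(x,y)=T\big[\gamma+(x\oplus\alpha)+(y\oplus\alpha)\big]\oplus\beta,\]
where $\alpha$ and $\beta$ are the parities of the numbers of negations before and after $g_1$. We obtain a gadget computing $F$ whenever $F(0,0)=0$. There are three cases.

\medskip
\textbf{Case 1}: $\kappa$ is the only positive change. Then we may take $\mu=\kappa-1$, $w=1$ and $d=2$, so the buffers act like $\kappa$-relays. The next action of $g_1$ is $T[\kappa+(b_1\wedge b_2)]$ if $\gamma=\kappa-1$, and $T[\kappa+(b_1\vee b_2)]$ if $\gamma=\kappa$. That is, $g_1$ applies a $\kappa$-relay's rule to the AND or the OR of the buffers. Choose the length of the final path so that the delay is even. Then either no node on a route from an input to the output negates, or all of them do and their number is even. By De Morgan's laws, one value of $\gamma$ gives AND and the other gives OR, which is a Merger.

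\medskip
In the remaining cases there are at least two positive changes, and hence a positive ascent and a positive descent. Relays with one child can then copy or negate as we wish. So we can choose $\alpha$ and $\beta$ freely and make the delay even.

\medskip
\textbf{Case 2}: $T[\gamma]\ne T[\gamma+2]$ for some $\gamma\ge1$. For each $\alpha$ choose $\beta$ so that $F(0,0)=0$, and hence $F(1,1)=1$. The entry $T[\gamma+1]$ equals exactly one of $T[\gamma]$ and $T[\gamma+2]$. So one value of $\alpha$ gives AND and the other gives OR.

\medskip
\textbf{Case 3}: $T[\gamma]=T[\gamma+2]$ for all $\gamma\ge1$. Then $T$ alternates from index $1$ on. As it is not alternating, $T[0]=T[1]\ne T[2]$. The gate at $\gamma=1$ gives XOR, which is a Merger.

For the AND we modify the gate. Take $\alpha=0$, so that the buffers rest at $0$, and give all $g_j$ offset $0$. Let the child $r$ of $g_1$ be a $1$-relay, and attach no balancer to $g_1$. At rest the $g_j$ play $T[0]$ and $r$ plays $T[1+T[0]]$, which is $0$ for either value of $T[0]$. When the inputs arrive at the buffers, the $g_j$ have count $x+y$. So they all become excited if $x=y=1$, and otherwise none does. In the former case $r$ plays $1$ for one round, two rounds after the buffers did. The count of $g_1$ is then $1$, and $T[1]=T[0]$, so $g_1$ stays at rest. Thus the $g_j$ still agree at all times, and $r$ carries $x\wedge y$. Copying relays take this value to the output with an even total delay.
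\end{proof}

\section{Algorithm for Monotone and Alternating Patterns}
\label{sec_easy}

For these patterns it suffices to simulate the run. The arguments are known (see \cite{GO,KS} for the monotone case), and we include them to complete the dichotomy.

\begin{theorem}
\label{thm_easy}
Let $T$ be monotone or alternating. A simultaneous or round-robin run that reaches a PNE does so within $O(n^2)$ rounds. Hence $\mathrm{SIM}(T)$ and $\mathrm{RR}(T)$ are solvable in polynomial time.
\end{theorem}
\begin{proof}
Suppose $T$ has no descents. Choose $\theta\in\{-\frac12,\frac12,\dots,n-\frac12\}$ such that, for $k<n$, we have $T[k]=1$ iff $k>\theta$. The potential
\[\Phi(s)=\sum_{uv\in E}s_us_v-\theta\sum_{v\in V}s_v\]
has absolute value $O(n^2)$. It grows by at least $\frac12$ whenever a single update changes an action. If $T$ has no ascents, choose $\theta$ so that $T[k]=1$ iff $k<\theta$, and use $-\Phi$. So round-robin runs reach a PNE in $O(n^2)$ rounds. Applying this to the double cover, Lemma \ref{lem_cover} shows that a simultaneous run satisfies $s^{t+2}=s^t$ from some time $t=O(n^2)$ on. If it is not at a PNE by then, it never will be.

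If $T$ is alternating, a round of either kind is an affine map $s\mapsto Ms+b$ over $GF(2)$. Its fixed points are the PNEs, because each node updates once per round. If $\delta$ is the difference made by the first round, the difference made by round $t+1$ is $M^t\delta$. The kernels of the powers $M^t$ stop growing by $t=n$. So if a PNE is reached, it is reached within $n$ rounds.
\end{proof}

\section{Updates in Random Order}
\label{sec_random}

Our gadgets rely on exact timing, and for some irregular patterns random timing makes convergence certain. We characterize these patterns, and then show that for some others the problem stays hard.

\subsection{Patterns That Always Converge}

\begin{theorem}
\label{thm_acyclic}
Updates in random order reach a PNE with probability $1$, on every graph and from every profile, iff $T$ satisfies at least one of the following conditions:
\begin{enumerate}
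\item $T$ is monotone.
\item $T$ is alternating.
\item $T$ is flat and has no two adjacent $1$'s.
\end{enumerate}
\end{theorem}

In other words, these are exactly the patterns whose games are all weakly acyclic. For flat patterns the PNE that is reached may be the all-zero profile. The proof is in Appendix \ref{app_acyclic}.

\subsection{Hard Patterns}

\begin{theorem}
\label{thm_rand}
Let $T$ be non-monotone, and suppose that for some $k$,
\[T[k]=T[k+1]=1\quad\text{and}\quad T[k+2]=\dots=T[k+7]=0.\]
Then $\mathrm{RAND}(T)$ is PSPACE-complete on graphs whose degrees are bounded by a constant depending on $T$. It remains hard if the probability of reaching a PNE is promised to be $0$ or $1$.
\end{theorem}

This covers, for example, agents who produce iff their count lies in an interval $[a,b]$ with $1\le a<b$. For $a=b$ such agents always converge, by Theorem \ref{thm_acyclic}. The proof is in Appendix \ref{app_rand}.

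\appendix
\section{Proofs of Section \ref{sec_random}}

To \emph{switch} a node means to update it while it is not content.

\subsection{Proof of Theorem \ref{thm_acyclic}}
\label{app_acyclic}

\begin{proof}
We must determine when some sequence of switches leads from every profile to a PNE. For monotone patterns this follows from the potential in Theorem \ref{thm_easy}.

Let $T$ be flat with no adjacent $1$'s. We show that in any profile that is not a PNE, at most three switches reduce the number of producers. If some producer is not content, switch it. Otherwise take a non-producer $v$ that is not content. Its count $k$ satisfies $T[k]=1$, so $k\ge1$ and $v$ has a producing neighbor $u$. Switch $v$. The count of $u$ rises by one, and $T$ has no adjacent $1$'s, so we can switch $u$ to $0$. Now $v$ has count $k-1$ and $T[k-1]=0$, so we can switch $v$ back. The net effect is that $u$ has stopped producing.

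Let $T$ be alternating. This case is equivalent to a known result on the lit-only $\sigma^+$-game \cite{GWW}, and the same three moves prove it. First, a PNE $\rho$ exists. If $T$ is flat, take $\rho=0$. Otherwise we need $(A+I)\rho=\mathbf 1$ over $GF(2)$, where $A$ is the adjacency matrix. This system is solvable \cite{Sutner}, since $A+I$ is symmetric and every $y$ in its kernel satisfies $\mathbf 1^\top y=y^\top(A+I)y=0$. Now consider a profile that is not a PNE, and let $D$ be the set of nodes where it differs from $\rho$. If some node of $D$ is not content, switch it. Otherwise take a node $v\notin D$ that is not content. It has a neighbor $u\in D$. Every switch reverses the contentment of all neighbors, so we can switch $v$, $u$ and $v$ in turn. In both cases $|D|$ decreases.

Conversely, suppose $T$ satisfies none of the three conditions. Then it is irregular, and one of the following cases applies.

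\medskip
\textbf{Case 1}: $T$ has two adjacent $1$'s. Take a single edge $uv$, where the offset of $u$ is an ascent and the offset of $v$ is a descent. Then $u$ is content iff the two actions agree, and $v$ is content iff they differ. Remove the offsets by Lemma \ref{lem_offsets} with $D=1$. The clique nodes never move, so no PNE is reachable.

\medskip
Otherwise $T$ has no adjacent $1$'s and is not flat, so it begins with $1,0$. Let $m\ge2$ be the least positive index with $T[m]=1$, which exists since $T$ is not monotone. We give a graph with no PNE, adapting gadgets from \cite{Gilboa,KS}.

\medskip
\textbf{Case 2}: $m\ge3$. Take a triangle whose corners have $m$, $m-1$ and $m-1$ leaves. In a PNE each leaf plays the opposite of its corner. Since $T[1]=T[2]=0$, at most one corner produces. If none does, the first corner has count $m$. If one does, some non-producing corner with $m-1$ leaves has count $m$. Either way that corner is not content.

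\medskip
\textbf{Case 3}: $m=2$. As $T$ has no adjacent $1$'s, its first difference from $[1,0,1,0,\dots]$ is at an even index $2j\ge4$. So $T$ begins with $1,0,1,0$, and $T[2j-2]=1$, $T[2j]=0$. Take a triangle, and for each pair of corners add an \emph{ear}, a node adjacent to both. To each corner $v$ attach $j-2$ copies of the gadget of \cite[Theorem 7]{GN}: a cycle $a,b,c,d$ with $a$ and $b$ joined to $v$.

In a PNE we have, modulo $2$,
\[s_a=1+s_b+s_d+s_v,\qquad s_c=1+s_b+s_d,\qquad s_b=1+s_a+s_c+s_v.\]
Hence $s_b=1$, and by symmetry $s_a=1$. So these gadgets add $2j-4$ to the count of each corner. An ear produces iff its two corners agree. If a corner does not produce, then for each other corner exactly one of that corner and their shared ear produces. Its count is then $2j-2$, and it is not content. So all corners produce. But then each has count $2j$, and again is not content.
\end{proof}

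\subsection{Proof of Theorem \ref{thm_rand}}
\label{app_rand}

We reduce from the following problem. The input is a CNF formula, a satisfying assignment and a variable $x^*$. Each clause has at most three literals, on distinct variables, and each literal occurs in at most two clauses. The question is whether $x^*$ can be changed by flipping one variable at a time while keeping the formula satisfied. This problem is PSPACE-complete by Hearn and Demaine \cite{HD}. It contains their edge-reversal problem for AND/OR constraint graphs, with a variable for each edge, one clause for each OR vertex and two clauses for each AND vertex. The graph $H$ below follows their reduction to sliding tokens.

\begin{proof}
By Lemma \ref{lem_offsets} with $D=1$ we may use offsets. An \emph{A-node} has offset $k$ and degree at most $7$, so it wants to produce iff at most one neighbor does. A \emph{B-node} has offset $k+1$ and degree at most $3$, so it wants to produce iff no neighbor does. A \emph{copier} is a leaf whose offset is an ascent, so it wants to imitate its neighbor.

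Add to the formula a dummy variable that occurs in no clause. The graph $H$ has a clique on the two literals of each variable, and a clique for each clause with one node per literal. A clause node for the literal $\ell$ is joined to the node $\neg\ell$ of the variable's clique. So $H$ has maximum degree at most $3$. Its nodes are A-nodes. Initially the producers in $H$ are the true literals of the variable cliques and one true literal in each clause clique. Let $v^*$ be the true literal in the clique of $x^*$. Join each node of $H$ to its own copier and to two A-nodes of its own, called \emph{blockers}. Copiers and blockers initially play $0$.

Finally, add a rooted tree of size $O(|V(H)|)$ whose levels alternate between A-nodes and B-nodes. Each A-node has exactly one child and initially plays $0$. Each B-node has at most two children and initially plays $1$. The tree has $4|V(H)|$ leaves, and each blocker is joined to two leaves of its own. The root $f$ is an A-node and is joined to $v^*$. Let $g$ be its child. All degrees are within the stated bounds.

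\medskip
\noindent\textit{Before $g$ switches.} The blockers and the tree nodes below $g$ are content, and do not move. We claim that the following invariant holds:
\begin{enumerate}
\item Each of the variable and clause cliques contains a producer.
\item Every producing neighbor of a producer in $H$ is its copier or lies in its clique.
\end{enumerate}
A node of $H$ starts producing only when it has at most one producing neighbor. By (1), that neighbor is in its clique. A node of $H$ stops producing only when it has at least two producing neighbors. By (2), one of them is in its clique. The root $f$ has the producing neighbor $g$, so it starts producing only when $v^*$ does not produce. This proves the claim.

Track an assignment by keeping a producing literal in each variable clique, and replacing it only when it stops producing. This assignment changes by single flips. It always satisfies the formula: each clause clique has a producing node, for some literal $\ell$, and then the variable node $\neg\ell$ does not produce.

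No profile in this phase is a PNE. In a PNE the copiers would agree with their nodes. If both literals of the dummy variable produced, each would have two producing neighbors. If only one produced, the other would have just one producing neighbor. In either case some node would not be content.

\medskip
\noindent\textit{After $g$ switches.} This can first happen only when $f$ produces. From then on $f$ plays $1$ and $g$ plays $0$, and both are content forever. From any such profile, update the tree from the top down, then the blockers, then $H$, and then the copiers. The A-nodes of the tree and the blockers now play $1$, all other nodes play $0$, and this is a PNE.

\medskip
If $x^*$ cannot be changed, the tracked assignment shows that $v^*$ always produces. Then neither $f$ nor $g$ ever switches, and the probability of reaching a PNE is $0$.

Suppose $x^*$ can be changed, and take any reachable profile in which $g$ has not switched. We show that $g$ can be made to switch. If $f$ produces, this is immediate. Otherwise two moves are available in $H$, each made by updating a node's copier and then the node itself. A producer can stop if another node of its clique produces. A non-producer can start if exactly one of its neighbors in $H$ produces.

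Using the first move, leave one producer in each clique, keeping the tracked literals. Using both moves, we can pass the role of producer to any node of the same clique that has no producing neighbor in another clique. To carry out a legal flip that makes a literal $\ell$ false, first move the producer of each clause containing $\ell$ to another true literal of that clause, and then move the producer of the variable. Flips are reversible, so from the tracked assignment we can reach one in which $x^*$ differs from its initial value. Then $v^*$ does not produce, and we switch $f$ and then $g$. So a PNE is reachable from every reachable profile, and the probability of reaching one is $1$.
\end{proof}

\end{document}
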